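# Mirror correction of information criteria for arbitrary signals and selection rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

When variable selection is followed by least squares estimation, Mallows' Cp needs a correction, known as the mirror. Marquis and Jansen approximate this correction by setting each unknown mean to zero, and justify the approximation for sparse signals, light-tailed symmetric noise and selection by large random thresholds. This paper proves that it is valid for every signal, and for every selection rule that is insensitive to a group of pure noise. The accompanying condition on the noise density is necessary and sufficient. For Gaussian errors, the worst relative error is found with its exact constant. The second part of the paper passes from the expected criterion to the observed one. For selections that increase with the data, including overlapping and hierarchical group lasso, minimising the observed criterion yields an oracle inequality with leading constant one. With Gaussian errors, a local version of the correction achieves this without any condition on the signal or on the size of the thresholds.

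**Keywords**

Mallows' Cp; Degrees of freedom; Structured selection; Group lasso; Oracle inequality

## 1 Introduction

The group lasso [20] and its overlapping and hierarchical extensions [7, 21] are often used for selection only, the selected parameters being re-estimated by least squares. The resulting estimator is discontinuous in the data. Its degrees of freedom [19] differ from the size of the model [16], so that Mallows' Cp [10] is biased. Jansen [5] called this bias the mirror effect.

Marquis and Jansen [11, Proposition 3.2] approximate the mirror in the structured signal-plus-noise model, with an error that is negligible compared to the prediction error PE. Their result underlies later work on trees and graphs [6]. It assumes symmetric, unimodal noise with density $o(t^{-4})$, a stable signal-to-noise ratio, and selection through random thresholds $T_i$ satisfying

$$\max_i E(1/T_i)\to0,\qquad \frac1n\sum_{i=1}^n\mu_i^2P(|\mu_i|<2T_i)=o(\mathrm{PE}).\tag{1}$$

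The second condition says that the components below twice the threshold hardly matter, although these are the components that make finetuning difficult. Moreover, the ensuing efficiency statement [11, Corollary 3.3] is about the minimiser of the *expected* criterion, which cannot be computed.

Other approaches assume Gaussian noise. Deledalle, Peyré and Fadili [4] estimate the risk of hard thresholding at a fixed threshold, with an absolute error $o_P(1)$. This gives no relative accuracy when PE tends to zero. Mikkelsen and Hansen [12] derive an exact expression for the degrees of freedom of the refitted lasso and assess an estimator of it by simulation. Randomisation [14, 15] applies to general procedures and is unbiased for the risk at an increased noise level. The oracle inequalities for tuning by Stein's unbiased risk estimator in [1, 3] concern continuous estimators.

This paper makes three contributions. First, Proposition 3.1 removes the assumptions on the signal and the threshold form of the selection, and characterises the noise densities for which this is possible. Second, Proposition 4.1 gives the exact worst case error under Gaussian noise, and a bound that is uniform in the group size. Third, Proposition 5.1 proves efficiency of the minimiser of the *observed* criterion for a large class of structured selections. As a consequence, the group selection procedure of [11] is asymptotically efficient as it stands.

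Section 2 sets up the problem, and Sections 3 to 5 present the three contributions. Section 6 shows by example why conditions on the noise and on the selection are needed. The longer proofs are in the appendices.

## 2 The mirror effect

### 2.1 The model

We observe $r$ groups of size $w\geq1$,

$$Y_j=\mu_j+\varepsilon_j\in\mathbb R^w,\qquad j=1,\dots,r,$$

and put $n=rw$. The case $w=1$ is the setting of [11, Section 3]. Throughout, we assume the following.

**(B1)** The $\varepsilon_j$ are independent copies of a vector $Z$ with known density $f$, $E(Z)=0$ and $E\|Z\|^2=w$.

The last equality is the standardisation $\sigma=1$. Errors within a group may be dependent.

A *selection rule* is any measurable map $Y\mapsto S\subset\{1,\dots,r\}$. It defines the estimator $\widehat\mu_j=Y_j\mathrm I(j\in S)$, the model size $k=w|S|$, the loss $L=\|\widehat\mu-\mu\|^2/n$ and the prediction error $\mathrm{PE}=E(L)$. We also write $\mathrm{PE}^+=\mathrm{PE}+E(k)/n$.

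### 2.2 The mirror and its approximation

Let $S^{[j]}(u)$ be the selection obtained when $Y_j$ is replaced by $u$, and put

$$g(u)=(\|u\|^2-w)f(u),\qquad \bar g(u)=(\|u\|^2+w)f(u).$$

The degrees of freedom are $E(\varepsilon^T\widehat\mu)=E(k)+n(m+c)$, where

$$m=\frac1n\sum_jE\big[(\|\varepsilon_j\|^2-w)\mathrm I(j\in S)\big],\qquad c=\frac1n\sum_jE\big[\mu_j^T\varepsilon_j\mathrm I(j\in S)\big].$$

Here $m$ is the mirror, and $c$ is a cross term that is neglected in [5, 11] on grounds of sparsity. The approximation $\widetilde m$ of [11, Definition 3.1 and (16)] replaces $\mu_j$ by zero in the $j$th term of $m$. Equivalently, $\widetilde m=E(\widehat m)$, where

$$\widehat m=\frac1n\sum_j\widehat h_j,\qquad \widehat h_j=\int \mathrm I\big(j\in S^{[j]}(u)\big)g(u)\,du.$$

This quantity is observable. The corrected criterion is

$$\widehat\Lambda=\frac1n\|Y-\widehat\mu\|^2+\frac{2k}n+2\widehat m-1.\tag{2}$$

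Write $\Xi=\|\varepsilon\|^2/n-1$ and $z_j=\varepsilon_j^TY_j-w$. Expanding the residual sum of squares gives

$$\frac n2(\widehat\Lambda-L-\Xi)=n\widehat m+\sum_j\big[\mu_j^T\varepsilon_j-z_j\mathrm I(j\in S)\big].\tag{3}$$

In particular, $E\widehat\Lambda-\mathrm{PE}=2(\widetilde m-m-c)$.

### 2.3 Random thresholds

Define $\psi_j(u)=P(j\in S^{[j]}(u))$. A *threshold rule* selects group $j$ when $\|Y_j\|$ exceeds a value $T_j\in[0,\infty]$ determined by the other groups. This is Assumption (A4) of [11]. For such rules, $\psi_j$ is a non-decreasing function of $\|u\|$, and $\mathrm{PE}^+$ is comparable to PE.

**Lemma 2.1** *Let $p_0=P(\|Z\|\geq3\sqrt w/4)$. For threshold rules, $\mathrm{PE}^+\leq(1+16/p_0)\mathrm{PE}$. We always have $p_0>0$, and $p_0\geq1/16$ for standard normal $Z$.*

**Proof.** Put $a=\sqrt w/4$. If $\|\mu_j\|\geq a$, the expected loss in group $j$ is at least $a^2p_0$. If $\|\mu_j\|<a$, then $\|\varepsilon_j\|\geq3a$ implies $\|Y_j\|\geq2a$, which implies $\|\varepsilon_j\|\geq a$. Two non-decreasing functions of $\|Y_j\|$ have non-negative covariance. Hence, with $E_j$ denoting integration over $Y_j$ alone,

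$$E_j\big[\mathrm I(\|\varepsilon_j\|\geq a)\mathrm I(j\in S)\big]\geq p_0E_j\mathrm I(j\in S).\tag{4}$$

In both cases the expected loss is at least $a^2p_0P(j\in S)$, and the first claim follows by summation. The bounds on $p_0$ follow from (B1) and the Paley–Zygmund inequality. □

## 3 The approximation for arbitrary signals and selections

### 3.1 The assumptions

Define the *sensitivity* of a rule as

$$\max_j\operatorname{var}\big(\psi_j(Z)\big).$$

It measures how strongly a group of pure noise affects its own selection. It never exceeds $1/4$, nor the largest probability of selecting a group whose mean has been set to zero. For threshold rules, Markov's inequality bounds it by $\sqrt w\max_jE(1/T_j)$. Small sensitivity is therefore weaker than the first condition in (1). It also allows groups that are forced into the model by other groups, for which $T_j=0$.

The condition on the noise is of Lindeberg type.

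**(B2)** The density $f$ is positive almost everywhere, and for every $\alpha>0$,

$$\mathcal L_\alpha(\theta):=\int\big(|g(u+\theta)-g(u)|-\alpha\bar g(u)\big)_+du=o(\|\theta\|^2)\quad\text{as }\theta\to0.$$

Appendix A shows that a positive density satisfies (B2) whenever $\sqrt f$ has a weak gradient with

$$\int(1+\|u\|^2)\|\nabla\sqrt f(u)\|^2du<\infty.\tag{5}$$

This is a condition of finite Fisher information. It holds for independent normal, Laplace or logistic errors, and for Student errors with more than two degrees of freedom. Neither symmetry nor unimodality is involved.

### 3.2 Asymptotic behaviour of the approximation

Let

$$\rho(v)=\sup\frac{|m-\widetilde m|+|c|}{\mathrm{PE}^+},$$

where $0/0=0$ and the supremum is over all $r$, all $\mu\in\mathbb R^n$ and all selection rules of sensitivity at most $v$.

**Proposition 3.1** *(main result) Under (B1), $\rho(v)\to0$ as $v\to0$ if and only if (B2) holds.*

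See Appendix A for the proof.

**Corollary 3.2** *Assume (B1) and (B2). Consider any sequence of signals, and families of threshold rules $S_\lambda$ whose sensitivities are at most $v_n\to0$. If $\widetilde\lambda$ minimises $E\widehat\Lambda_\lambda$, then $\mathrm{PE}_{\widetilde\lambda}\leq(1+o(1))\inf_\lambda\mathrm{PE}_\lambda$.*

**Proof.** By (3) and Lemma 2.1, $|E\widehat\Lambda_\lambda-\mathrm{PE}_\lambda|\leq\delta_n\mathrm{PE}_\lambda$ for all $\lambda$, where $\delta_n=2(1+16/p_0)\rho(v_n)\to0$. The claim holds with the factor $(1+\delta_n)/(1-\delta_n)$. □

## 4 Exact accuracy under Gaussian errors

**Proposition 4.1** *Let $Z$ be standard normal, let $0<v\leq1/4$, and put $\kappa=w+\log(1/v)$.*

*(i) For fixed $w$ and $v\to0$, with suprema as in the definition of $\rho(v)$,*

$$\sup\frac{|m-\widetilde m|}{\mathrm{PE}^+}\sim\frac{\log\kappa}\kappa,\qquad \sup\frac{|c|}{\mathrm{PE}^+}\sim\sqrt{\frac{\log\kappa}\kappa}.$$

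*(ii) As $\kappa\to\infty$, uniformly over $w$, $\mu$ and threshold rules of sensitivity at most $v$,*

$$|m-\widetilde m|+|c|=O\Big(\sqrt{(\log\kappa)/\kappa}\Big)\,\mathrm{PE}.$$

The proof is in Appendix B. The worst relative bias of (2) is thus asymptotic to $2\sqrt{(\log\kappa)/\kappa}$, and it comes from the cross term. It is attained by plain thresholding, with means slightly above the threshold, so no structured rule of the same sensitivity is asymptotically worse. Taking $v=1/4$ in (ii) shows that, for growing groups, the approximation needs no condition on the thresholds.

## 5 Finetuning with the observed criterion

### 5.1 Increasing selections

Call a rule *increasing* if $S(y)\subset S(y')$ whenever $\|y_j\|\leq\|y_j'\|$ for all $j$. Such a rule is a threshold rule.

The main examples are the supports $S_\lambda$ of the solutions of

$$\min_b\ \tfrac12\|Y-b\|^2+\lambda\,\Omega(\|b_1\|,\dots,\|b_r\|),\qquad \Omega(x)=\sum_G\alpha_G\|x_G\|_{q_G}.\tag{6}$$

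Here $\alpha_G\geq0$, $1\leq q_G\leq\infty$, and the sets $G$ may overlap or be nested in any way [7, 21]. Homogeneity gives $S_\lambda(y)=S_1(y/\lambda)$.

That these rules are increasing follows from the lattice argument of Topkis [17]. With $t_j=\|Y_j\|$, the norms of the solution uniquely minimise $Q_t(x)=\|x\|^2/2-t^Tx+\lambda\Omega(x)$ over $x\geq0$. Concavity of $s\mapsto s^{1/q}$, and a limit for $q=\infty$, give $\Omega(x\wedge x')+\Omega(x\vee x')\leq\Omega(x)+\Omega(x')$. For $t\leq t'$ with minimisers $x$ and $x'$, it follows that

$$Q_t(x\wedge x')+Q_{t'}(x\vee x')\leq Q_t(x)+Q_{t'}(x').$$

Uniqueness then forces $x\leq x'$.

We consider three kinds of candidate families, each with a complexity $J$.

**(F1)** Any $M$ increasing rules. Here $J=M\sqrt r$.

**(F2)** The errors are standard normal, $S_1$ is increasing, $S_\lambda(y)=S_1(y/\lambda)$, and $\lambda$ runs through $\lambda_0e^{(i+U)h}$, $i=0,\dots,M-1$. The shift $U$ is uniform on $[0,1]$ and independent of $Y$. Here $J=M+1/h$.

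**(F3)** The group lasso selections $S_\lambda=\{j:\|Y_j\|>\lambda\}$, for all $\lambda\geq\lambda_0$. Here $J=1$.

In (F2), the complexity depends neither on the dimension nor on the structure.

### 5.2 A local correction

Along the path of (6), thresholds need not be large. For that situation, let

$$S^+=\{j:j\in S^{[j]}(e^\eta Y_j)\},\qquad \widehat m^\eta=\frac{|S^+|-|S|}{n\eta}.\tag{7}$$

The numerator counts the groups that would enter the model if they alone were slightly inflated. Estimating the effect of selection from observations near the selection boundary is an idea found in [4, 12]. Formula (7) adapts it to random thresholds.

### 5.3 Efficiency

Let $B_n\geq w$ satisfy $nE[\|Z\|^2\mathrm I(\|Z\|^2>B_n)]=o(B_n)$. For large $n$, one can take $B_n=3\log n$ for normal errors, and $B_n=n^{1/p}$ if $E\|Z\|^{2p}<\infty$ with $p\geq1$.

**Proposition 5.1** *Fix $w$ and $f$. Let $\mu$ be any sequence of signals, and let the candidates be of type (F1), (F2) or (F3). Let $\gamma_n$ be a deterministic sequence, and assume one of the following.*

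*(i) Condition (B2) holds, no candidate ever selects a group of norm below $\tau_n$, where $\tau_n\to\infty$, and $\gamma_n/(JB_n^2)\to\infty$.*

*(ii) The errors are standard normal, $\widehat m$ in (2) is replaced by $\widehat m^\eta$, where $\eta\log^2n\to0$, and $\gamma_n\eta^2/J\to\infty$.*

*Then*

$$\sup_\lambda\frac{|\widehat\Lambda_\lambda-L_\lambda-\Xi|}{L_\lambda+\gamma_n/n}\to0\quad\text{in probability}.\tag{8}$$

*As $\Xi$ does not depend on $\lambda$, every minimiser $\widehat\lambda$ of $\widehat\Lambda_\lambda$ satisfies*

$$L_{\widehat\lambda}\leq(1+o_P(1))\inf_\lambda L_\lambda+o_P(\gamma_n/n).$$

The proof occupies Appendices C and D. In (i), $\tau_n$ may grow arbitrarily slowly. As an instance of (ii), take any penalty (6), with $h=1/\log n$, $M=O(\log^2n)$ and $\eta=\log^{-3}n$. The refitted estimator then attains the smallest loss on the grid, up to a factor $1+o_P(1)$, as soon as that loss is of larger order than $(\log^8n)/n$. The signal may be sparse or dense.

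The procedure of [11, Section 4] keeps the $l$ groups of largest norm. It evaluates (2) in family (F3) at the $(l+1)$th largest norm, or at zero if $l=r$, and minimises over all $l=0,\dots,r$. Let $\widehat l$ be the outcome, and define the effective sparsity

$$s=\sum_j\min(\|\mu_j\|^2,1).$$

**Corollary 5.2** *Fix $w$ and $f$ satisfying (B1) and (B2). If $s=o(n)$ and $s/B_n^2\to\infty$, then $L_{\widehat l}/\min_lL_l\to1$ in probability.*

The proof is in Appendix D. For normal errors, the only requirement is $\log^2n\ll s\ll n$.

## 6 Two illustrations

### 6.1 Irregular tails

Let $w=1$ and $a_t=\exp(-3^t)$. Take a symmetric, unimodal density with unit variance and bounded derivative which, for large integers $t$, equals $a_t$ on $[t-1,t-a_t]$ and decreases to $a_{t+1}=a_t^3$ on $[t-a_t,t]$. Use the deterministic threshold $t$. Put $n=\lceil a_t^{-3}\rceil$, $\mu_n=\sqrt n$, and $\mu_i=ta_t$ for $i<n$.

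Errors in $[t-ta_t,t]$ contribute $(1+o(1))t^3a_t^2$ to both $m$ and PE. The unselected small means add at most $t^2a_t^2$ to PE. The last component, the errors beyond $\pm t$, and $\widetilde m$ account for $O(t^2a_t^3)$. Hence (1) holds and $\|\mu\|^2/n\to1$, but $(m-\widetilde m)/\mathrm{PE}\to1$.

Some regularity beyond Assumption (A2) of [11] is therefore needed, even under sparsity. The proof in [11] implicitly uses a bounded derivative of $g$, in its Remark A.2.

### 6.2 A selection that is not increasing

Let $w=1$ and $\mu=0$, with normal errors. Let $\tau\to\infty$ with $\tau^2=o(\log n)$. Select all $j$ with $|Y_j|\geq\tau$ if their number $N$ is odd, and nothing otherwise. This is a threshold rule with $T_j\in\{\tau,\infty\}$, and its criterion is exactly unbiased.

When $N$ is odd, only the selected components have finite thresholds, so $n\widehat m=o(N)$. The criterion then prefers this rule to the empty model. With probability tending to $1/2$, the loss is $n^{-o(1)}$ instead of zero. Thus Proposition 5.1 does not extend to all threshold rules, and it cannot be deduced from a bound on the bias alone.

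## 7 Conclusion

The validity of the approximate mirror depends on the sensitivity of the selection and on the regularity of the noise. Sparsity of the signal is not needed. For increasing selections, the observed criterion follows the realised loss closely enough for efficient finetuning.

All results assume the signal-plus-noise model and a known noise distribution. In (F2) the benchmark is the best candidate on the grid, and the remainders in Proposition 5.1 are not claimed to be optimal.

# Appendices

## A Proof of Proposition 3.1

**Reduction to one group.** For measurable $\psi:\mathbb R^w\to[0,1]$ and $\theta\in\mathbb R^w$, put $d=\|\theta\|$, $\pi=E\psi(Z)$, $p=E\psi(\theta+Z)$, $q=1-p$, and

$$H(\theta)=\int\psi(\theta+u)g(u)\,du,\qquad K=E[\theta^TZ\,\psi(\theta+Z)],$$

$$R=\int\psi(\theta+u)\bar g(u)\,du+d^2q.$$

By independence, $nm$, $n\widetilde m$, $nc$ and $n\mathrm{PE}^+$ are the sums of $H(\theta)$, $H(0)$, $K$ and $R$ over the pairs $(\psi_j,\mu_j)$. It therefore suffices to bound $(|H(\theta)-H(0)|+|K|)/R$. Conversely, every indicator $\psi$ is a rule with $r=1$.

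Adding a constant to $\psi$ changes neither $H$ nor $K$. We also have

$$R\geq wp+d^2q\geq\min(w,d^2),\qquad |K|\leq dR/2.\tag{9}$$

Since $H(\theta)-H(0)=\int\psi(\theta+u)[g(u)-g(u+\theta)]du$,

$$|H(\theta)-H(0)|\leq\alpha\int\psi(\theta+u)\bar g(u)\,du+\mathcal L_\alpha(\theta).\tag{10}$$

**Sufficiency.** Take a sequence of pairs with $\theta\neq0$ and $\operatorname{var}\psi(Z)\to0$. It is enough to show that the ratio tends to zero along a subsequence. As $f>0$ almost everywhere, we may assume that $\psi-\pi\to0$ Lebesgue almost everywhere. Dominated convergence gives $H(0)\to0$. We may further assume one of three cases.

*Case 1: $\theta\to0$.* By (9), (10) and (B2), the upper limit of the ratio is at most $\alpha$, for every $\alpha>0$.

*Case 2: $\theta$ has a finite non-zero limit.* The functions $g(y-\theta)$ and $\theta^T(y-\theta)f(y-\theta)$ converge in $L^1$. Their integrals against $\psi-\pi$, which are $H(\theta)$ and $K$, therefore tend to zero. By (9), $R$ stays away from zero.

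*Case 3: $d\to\infty$.* Eventually $R\geq\max(1,d^2q)$. Let $\beta(t)=E[\|Z\|^2\mathrm I(\|Z\|>t)]$. Replacing $\psi$ by $\psi-1$ and splitting at $\|Z\|=t$ gives

$$|H(\theta)|\leq(t^2+w)q+\beta(t),\qquad |K|\leq dtq+d\sqrt{q\beta(t)}.$$

The upper limit of the ratio is at most $\beta(t)+\sqrt{\beta(t)}$. Let $t\to\infty$.

**Necessity.** Suppose that $A=\{f=0\}$ has positive measure. By Fubini's theorem, $P(\theta+Z\in A)>0$ for some $\theta$. One of the two sets $A\cap\{y:\pm g(y-\theta)>0\}$ then has positive measure. Its indicator has sensitivity zero and $H(0)=0\neq H(\theta)$, so $\rho(0)>0$.

Suppose next that $\mathcal L_\alpha(\theta)\geq2bd^2$ along a sequence $\theta\to0$, $\theta\neq0$, for some $\alpha,b>0$. One of the sets

$$A=\{u:\pm[g(u+\theta)-g(u)]>\alpha\bar g(u)\}$$

carries at least half of that integral. For the indicator $\psi$ of $\theta+A$,

$$|H(\theta)-H(0)|\geq\alpha\int_A\bar g+bd^2\geq\min(\alpha,b)R.$$

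Continuity of translation in $L^1$ gives $\alpha w\int_Af\leq\|g(\cdot+\theta)-g\|_1\to0$, and hence $\pi=\int_Af(u+\theta)du\to0$. The sensitivity tends to zero and the ratio does not. □

**Condition (5) implies (B2).** Let $f>0$ and $\omega(u)=\|u\|^2+w$. For $d\leq1$,

$$|g(u+\theta)-g(u)|\leq2\omega(u)\big[|f(u+\theta)-f(u)|+d\,f(u)\big].\tag{11}$$

Put $e_\theta=\sqrt f(\cdot+\theta)-\sqrt f$, so that $|f(\cdot+\theta)-f|\leq2\sqrt f|e_\theta|+e_\theta^2$. Take $\alpha\leq1$ and $d\leq\alpha/4$. The integrand of $\mathcal L_\alpha$ then vanishes outside $A_\theta=\{|e_\theta|>\alpha\sqrt f/12\}$, and is at most $C_\alpha\omega e_\theta^2$ on that set.

As in the usual proof of differentiability in quadratic mean [18, Chapter 7], (5) and continuity of translation give

$$e_\theta=\int_0^1\theta^T\nabla\sqrt f(\cdot+t\theta)\,dt=\theta^T\nabla\sqrt f+o(d)\quad\text{in }L^2(\omega\,du).$$

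The indicator of $A_\theta$ tends to zero locally in measure. Hence $\int_{A_\theta}\omega e_\theta^2=o(d^2)$. □

**Remark A.1** The argument also covers the densities of [11] with Lipschitz $g$ that violate (B2). Under (1), $\psi_j\to0$ pointwise, uniformly in $j$, so Cases 2 and 3 apply without (B2). For a symmetric density and a threshold rule, $H(\theta)-H(0)$ is an average of second differences of a primitive of $g$, and is thus $O(\theta^2)$. By (1), the components with $|\mu_j|<1$ contribute $o(\mathrm{PE})$ to $m-\widetilde m$.

## B Proof of Proposition 4.1

We keep the notation of Appendix A, with $\operatorname{var}\psi(Z)\leq v$, $d>0$ and $\kappa\to\infty$. Put $\xi=\theta^TZ/d$ and $\tau=\sqrt{2\log(1/v)}$, and fix $\gamma\in(0,1/4)$.

By [8, Lemma 1], $P(|\|Z\|^2-w|>2\sqrt{wx}+2x)\leq2e^{-x}$. Taking $x=11\log\kappa$ and using the Cauchy–Schwarz inequality, we find an absolute constant $C_1$ such that

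$$E\big(|\|Z\|^2-w|-y_1\big)_+=O(\kappa^{-5}),\qquad y_1=C_1\sqrt{\kappa\log\kappa}.\tag{12}$$

*Step 1: $d\leq\kappa^{-2}$.* We have $f(Z+\theta)/f(Z)=e^{-d\xi-d^2/2}$. Where $|\xi|\leq d^{-1/2}$, the right side of (11) is $O(\bar g/\kappa)$. By Cauchy–Schwarz, its integral over the complement is $O(we^{-1/(4d)})=O(wd^3)=O(d^2/\kappa)$. With (9), this gives $|H(\theta)-H(0)|+|K|=O(R/\kappa)$.

In Steps 2 to 4 we have $d>\kappa^{-2}$, and hence $R\geq\kappa^{-4}$.

*Step 2: $w\leq\kappa/2$ and $d\leq(1-2\gamma)\tau$.* Here $\kappa\leq\tau^2\leq2\kappa$, so $|H(0)|\leq\sqrt{2wv}$ is exponentially small in $\kappa$. The set $A=\{|\psi-\pi|>\kappa^{-7}\}$ has $P(Z\in A)\leq v\kappa^{14}$. Put $t=(1-\gamma)\tau$. On $\{y:\theta^Ty\leq dt\}$, the ratio $f(y-\theta)/f(y)$ is at most $e^{t^2/2}$. Therefore

$$P(\theta+Z\in A)\leq e^{-\gamma^2\tau^2/2}+\kappa^{14}e^{(t^2-\tau^2)/2},$$

which is exponentially small. Thus $E(\psi(\theta+Z)-\pi)^2=O(\kappa^{-14})$. Cauchy–Schwarz yields $|H(\theta)|+|K|=O(\kappa^{-6})=O(R/\kappa^2)$.

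*Step 3: $w\leq\kappa/2$ and $d>(1-2\gamma)\tau$.* Again $H(0)$ is exponentially small, and now $R\geq\max(1,d^2q)$. Replacing $\psi$ by $\psi-1$, we get for all $y,z>0$

$$|K|\leq d\big(zq+e^{-z^2/2}\big),\qquad |H(\theta)|\leq yq+E\big(|\|Z\|^2-w|-y\big)_+.$$

The choice $z=2\sqrt{\log d}$ gives $|K|/R\leq(2\sqrt{\log d}+1)/d$. Together with $y=y_1$, this proves (ii) for $w\leq\kappa/2$.

For fixed $w$, take $y=(2+\gamma)\log\kappa$ instead. The last expectation is then $O(1/\kappa)$, so $|H(\theta)|/R\leq y/d^2+O(1/\kappa)$. Since $\tau^2\sim2\kappa$ and $\gamma$ is arbitrary, Steps 1 to 3 give both upper bounds in (i).

*Step 4: $w>\kappa/2$, threshold rules.* The non-central chi-squared distribution increases stochastically with its non-centrality, so $\pi\leq p$. By (12) and (9),

$$|H(\theta)|+|H(0)|\leq2y_1p+O(\kappa^{-5})=O(y_1/\kappa)R.$$

To bound $K$, use whichever of $\psi$ and $1-\psi$ has the smaller mean, and split at $|\xi|=z=4\sqrt{\log\kappa}$. This gives

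$$|K|\leq zd\min(p,q)+O(\kappa^{-3})\,d\sqrt q\leq zR/\sqrt w+O(R/\kappa),$$

because $d\sqrt{pq}\leq R/\sqrt w$ and $d\sqrt q\leq\sqrt R\leq\kappa^2R$. This completes (ii).

*Step 5: lower bounds.* Fix $w$. Let $\psi(y)=\mathrm I(\|y\|\geq t)$ with $P(\|Z\|\geq t)=v$, so that $t^2\sim2\kappa$ and $H(0)\geq0$. Take $d=t+z$, with $z^2=(2-\gamma)\log\kappa$.

Non-selection implies $\xi<-z$. Hence $K\geq dzq$ and $H(\theta)\leq-(z^2-w)q$. Conversely, the group is not selected if $-z-2\leq\xi\leq-z-1$ and $\|Z\|^2-\xi^2\leq t$. Thus $q\geq\kappa^{-1+\gamma/2-o(1)}$ and $d^2q\to\infty$. It follows that $R\leq2w+d^2q\sim d^2q$.

The two ratios in (i) are therefore at least $(1-o(1))z^2/d^2$ and $(1-o(1))z/d$. Let $\gamma\to0$. □

## C A deviation bound for increasing selections

**Lemma C.1** *Consider a family (F1), (F2) or (F3) and a fixed set $\mathcal G$ of groups. Let $\chi_j=\mathrm I(j\in S_\lambda)$ for all $j\in\mathcal G$, or $\chi_j=\mathrm I(j\notin S_\lambda)$ for all $j\in\mathcal G$. Let $\zeta_j$ be a function of $Y_j$ alone, with $|\zeta_j|\leq1$. Put*

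$$N_\lambda=\sum_{j\in\mathcal G}\chi_j,\qquad F_\lambda=\sum_{j\in\mathcal G}\big[\zeta_j\chi_j-E_j(\zeta_j\chi_j)\big].$$

*There is an absolute constant $C$ such that, for $0<\delta\leq1$ and $y>0$,*

$$P\big(|F_\lambda|>\delta N_\lambda+y\text{ for some }\lambda\big)\leq CJ/(\delta y).$$

The proof adapts two classical facts on monotone Boolean functions, namely the square root bound on total influence and the Margulis–Russo formula [13]. The variance calculation is a resampling counterpart of the second order Stein formula [1].

**Proof.** We first treat (F1) and (F2), working conditionally on $U$ until we sum over $\lambda$. A superscript $(i)$ indicates that $Y_i$ has been replaced by an independent copy. For $x>0$ put

$$\Phi=\mathrm I(N_\lambda\leq x),\qquad \mathcal I_\lambda(x)=\sum_{i=1}^rP(\Phi\neq\Phi^{(i)}).$$

*Step 1: $E_U\sum_\lambda\mathcal I_\lambda(x)\leq4J$ for every $x$.* Let $\Psi_i$ be the distribution function of $\|Y_i\|$, and let $V_i=2\Psi_i(\|Y_i\|)-1$, which is uniform on $[-1,1]$. The function $\Phi$ is monotone in all norms, in a common direction. Hence, with a sign not depending on $i$,

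$$P(\Phi\neq\Phi^{(i)})=\pm E\big[(\Phi-\Phi^{(i)})\operatorname{sign}(V_i-V_i^{(i)})\big]=\pm2E(\Phi V_i).$$

So $\mathcal I_\lambda(x)=2|\operatorname{cov}(\Phi,\sum_iV_i)|\leq\sqrt r$, which settles (F1).

For normal errors and any $\mu_i$, we claim that

$$\Psi_i(t)(1-\Psi_i(t))\leq2t\Psi_i'(t).\tag{13}$$

The Gaussian isoperimetric inequality [2] implies that the boundary measure of a set is at least $\sqrt{2/\pi}$ times the smaller of the measures of the set and its complement. Applied to a ball, this gives (13) for $t\geq1$. For $t<1$, note that $e^{t^2/2}\Psi_i'(t)$ is proportional to $t^{w-1}$ times the average of $\cosh(tu^T\mu_i)$ over unit vectors $u$. It is thus non-decreasing, and $\Psi_i(t)\leq e^{1/2}t\Psi_i'(t)$.

In (F2), either $\Phi$ or $1-\Phi$ equals $\mathrm I(Y/\lambda\in\mathcal E)$, where $\mathcal E$ is increasing in the norms and does not depend on $\lambda$. Let $t_i\in[0,\infty]$ be the value of $\|Y_i\|$ at which this indicator switches, given the other groups. The function $(s_i)\mapsto P((e^{s_i}Y_i)_i\in\mathcal E)$ is smooth, since the normal density is smooth in its parameters. At $s_1=\dots=s_r=-\log\lambda$, its $i$th partial derivative is $E[t_i\Psi_i'(t_i)]$, the integrand being zero at $0$ and $\infty$. By (13) and the chain rule,

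$$\mathcal I_\lambda(x)=2\sum_iE\big[\Psi_i(t_i)(1-\Psi_i(t_i))\big]\leq-4\lambda\frac{d}{d\lambda}P(Y/\lambda\in\mathcal E).$$

Consequently $E_U\sum_\lambda\mathcal I_\lambda(x)\leq h^{-1}\int_0^\infty\mathcal I_\lambda(x)\,d\lambda/\lambda\leq4/h$.

*Step 2: a truncated sum.* Drop the index $\lambda$. Let $D_j=\mathrm{id}-E_j$, $a_j=\zeta_j\chi_j\Phi$ and $F'=\sum_{j\in\mathcal G}D_ja_j$. Then

$$F\Phi-F'=\sum_{j\in\mathcal G}E\big[(\zeta_j\chi_j)^{(j)}(\Phi^{(j)}-\Phi)\mid Y\big],$$

so $E|F\Phi-F'|\leq\mathcal I(x)$. The $D_j$ are commuting orthogonal projections in $L^2$, whence

$$E(F'^2)=\sum_{i,j\in\mathcal G}E[(D_ja_i)(D_ia_j)]\leq\sum_{i,j\in\mathcal G}E(D_ia_j)^2.$$

The terms with $i=j$ add up to at most $E(N\Phi)\leq x$. For $i\neq j$,

$$E(D_ia_j)^2=\tfrac12E(a_j-a_j^{(i)})^2\leq\tfrac12E|\chi_j\Phi-\chi_j^{(i)}\Phi^{(i)}|.$$

Since the rule is increasing, one of $S$ and $S^{(i)}$ contains the other. Therefore

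$$\sum_{j\in\mathcal G}|\chi_j\Phi-\chi_j^{(i)}\Phi^{(i)}|\leq|N\wedge x-N^{(i)}\wedge x|+x\,\mathrm I(\Phi\neq\Phi^{(i)}).$$

The first term on the right equals $\int_0^x|\mathrm I(N\leq t)-\mathrm I(N^{(i)}\leq t)|dt$. Summation over $i$ gives

$$E(F'^2)\leq x+\tfrac12\int_0^x\mathcal I(t)\,dt+\tfrac12x\,\mathcal I(x).$$

*Step 3: conclusion for (F1) and (F2).* Steps 1 and 2, together with $M\leq J$ and the Chebyshev and Markov inequalities, yield

$$P\big(N_\lambda\leq x\text{ and }|F_\lambda|>\delta x/2\text{ for some }\lambda\big)\leq96J/(\delta^2x).$$

Sum over $x=2^iy/\delta$, $i\geq0$. The smallest such $x$ with $N_\lambda\leq x$ has $\delta x/2\leq\delta N_\lambda+y$, which proves the claim.

*Step 4: family (F3).* The summands of $F_\lambda$ are now independent and centred. Symmetrise them with random signs. Given $Y$, the symmetrised sums are partial sums in the order of the norms. Doob's inequality then gives

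$$E\sup\{F_\lambda^2:EN_\lambda\leq x\}\leq16x.$$

Sum the resulting Chebyshev bounds over the same dyadic values of $x$. Outside an event of probability $C/(\delta y)$, we obtain $|F_\lambda|\leq\delta EN_\lambda/2+y/4$ for all $\lambda$. The same bound for $\zeta_j\equiv1$ gives $EN_\lambda\leq2N_\lambda+y/2$. Combining the two completes the proof. □

## D Proofs of Proposition 5.1 and Corollary 5.2

Inequalities below hold simultaneously for all candidates, with probability tending to one. Constants $C$ depend only on $f$ and $w$. Put $\ell=nL+\gamma_n$ and $\Gamma=s+\gamma_n$, and note that $\gamma_n\to\infty$.

For every selection,

$$nL\geq\sum_j\min(\|\mu_j\|^2,1)\min(\|\varepsilon_j\|^2,1)=s\,E\min(\|Z\|^2,1)+O_P(\sqrt s).\tag{14}$$

Hence $\Gamma\leq C\ell$. For fixed $a>0$, identity (3) can be written as

$$\frac n2(\widehat\Lambda-L-\Xi)=n\widehat m-\sum_{\|\mu_j\|<a}z_j\mathrm I(j\in S)+\sum_{\|\mu_j\|\geq a}z_j\mathrm I(j\notin S)+o_P(\Gamma).\tag{15}$$

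Indeed, the remainder is

$$\sum_{\|\mu_j\|<a}\mu_j^T\varepsilon_j-\sum_{\|\mu_j\|\geq a}(\|\varepsilon_j\|^2-w).$$

Its first sum has variance $O(s)$. Its second sum has $O(s)$ independent, identically distributed centred terms. It now suffices to bound (15) by $C\delta\ell$ for each fixed $\delta\in(0,1/4)$.

**Case (i).** Choose $b\in(0,1]$ such that $\mathcal L_\delta(\theta)\leq\delta\|\theta\|^2$ for $\|\theta\|<b$. Choose $a\geq1$ such that $w\leq\delta a^2$ and $E[\|Z\|^2\mathrm I(\|Z\|>\delta a)]\leq\delta^2$.

*Groups with $\|\mu_j\|\geq a$.* Distinguishing whether $\|\varepsilon_j\|\leq\delta\|\mu_j\|$ gives

$$|z_j|\leq3\delta\|\mu_j\|^2+(2/\delta)\|\varepsilon_j\|^2\mathrm I(\|\varepsilon_j\|>\delta a).$$

By the law of large numbers, the last sum in (15) is at most $3\delta nL+2\delta s+o_P(\Gamma)$ in absolute value.

*Groups with $b\leq\|\mu_j\|<a$.* There are at most $s/b^2$ groups with $\|\mu_j\|\geq b$. The contribution of the present groups to the first sum in (15) is bounded by $\sum|z_j|\mathrm I(\|\varepsilon_j\|\geq\tau_n-a)$, which has expectation $o(\Gamma)$. Also, $|\widehat h_j|\leq\int_{\|u\|\geq\tau_n}\bar g\to0$. All groups with $\|\mu_j\|\geq b$ together thus contribute $o(\Gamma)$ to $n\widehat m$.

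*Groups in $\mathcal G=\{j:\|\mu_j\|<b\}$.* Put $\chi_j=\mathrm I(j\in S)$ and

$$A=\sum_{\mathcal G}(\|\varepsilon_j\|^2-w)\chi_j,\qquad \widehat A=\sum_{\mathcal G}E_j\big[(\|\varepsilon_j\|^2-w)\chi_j\big].$$

A selected group in $\mathcal G$ has $\|\varepsilon_j\|\geq\tau_n-1$. For large $n$, this gives $N\leq nL$, $0\leq A\leq nL$ and $\sum_{\mathcal G}z_j\chi_j=A+o(nL)$.

By the definition of $B_n$, we have $\max_j\|\varepsilon_j\|^2\leq B_n$ with probability tending to one, and truncation at $B_n$ changes $\widehat A$ by $o(B_n)$. Apply Lemma C.1 with

$$\zeta_j=(\|\varepsilon_j\|^2-w)\mathrm I(\|\varepsilon_j\|^2\leq B_n)/B_n$$

and with parameters $\delta/B_n$ and $\delta\gamma_n/B_n$. The exceptional probability is at most $CJB_n^2/(\delta^2\gamma_n)\to0$. Hence $|A-\widehat A|\leq2\delta\ell$.

Finally, apply (10) to $\psi(u)=\mathrm I(j\in S^{[j]}(u))$ and $\theta=\mu_j$. For large $n$, $\bar g(u)\leq2g(u)$ wherever $\psi(\theta+u)\neq0$. Therefore

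$$\Big|\sum_{\mathcal G}\widehat h_j-\widehat A\Big|\leq2\delta\widehat A+\delta s\leq C\delta\ell.$$

Adding these bounds proves (8).

**Case (ii).** Identities (3) and (15) also hold with $\widehat m^\eta$ in place of $\widehat m$. Take $a=\sqrt w/4$ and $B=3\log n$, and work on the event $\max_j\|\varepsilon_j\|^2\leq B$. Partition the groups into

$$\mathcal G_0=\{\|\mu_j\|<a\},\qquad \mathcal G_1=\{a\leq\|\mu_j\|\leq\eta^{-3/4}\},\qquad \mathcal G_2=\{\|\mu_j\|>\eta^{-3/4}\}.$$

Let $\chi_j=\mathrm I(j\in S)$ on $\mathcal G_0$ and $\chi_j=\mathrm I(j\notin S)$ elsewhere. Define $\chi_j^+$ in the same way from $S^+$. The right side of (15) is $\Delta_0-\Delta_1-\Delta_2+o_P(\Gamma)$, where

$$\Delta_i=\sum_{j\in\mathcal G_i}\Big[\frac{\chi_j^+-\chi_j}\eta-z_j\chi_j\Big].$$

Since $S\subset S^+$, only unselected groups contribute to $\Delta_2$. Each contributes at most $1/\eta+B+w+\sqrt B\|\mu_j\|=o(\|\mu_j\|^2)$ in absolute value. So $\Delta_2=o(nL)$.

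Now fix $i\in\{0,1\}$, and let $N$ and $N^+$ be the sums of $\chi_j$ and $\chi_j^+$ over $\mathcal G_i$. We first show that $N\leq C\ell$. For $i=1$, this follows from $a^2N\leq nL$. For $i=0$, take $\zeta_j=\mathrm I(\|\varepsilon_j\|\geq a)-p_0$, for which $E_j(\zeta_j\chi_j)\geq0$ by (4). Lemma C.1, with parameters $p_0/2$ and $\gamma_n$, gives

$$nL/a^2\geq\sum_{\mathcal G_0}\mathrm I(\|\varepsilon_j\|\geq a)\chi_j\geq p_0N/2-\gamma_n.$$

Let $W_j$ be the density of $e^\eta Y_j$ divided by that of $Y_j$, evaluated at $Y_j$. With $\eta'=1-e^{-\eta}$,

$$E_j\chi_j^+=E_j(W_j\chi_j),\qquad \log W_j=-\eta w+\eta'\varepsilon_j^TY_j-\tfrac12\eta'^2\|Y_j\|^2.\tag{16}$$

Since $\eta B^2\to0$, we have $\log W_j\to0$ uniformly over $j\in\mathcal G_i$ and $\|\varepsilon_j\|^2\leq B$. On that set, Taylor expansion yields

$$W_j\leq2,\qquad \Big|\frac{W_j-1}\eta-z_j\Big|\leq C\eta B^2(1+\|\mu_j\|^2).\tag{17}$$

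As $\eta\|\mu_j\|\leq\eta^{1/4}$, the remaining part satisfies

$$\sum_{\mathcal G_i}E\big[W_j\mathrm I(\|\varepsilon_j\|^2>B)\big]=\sum_{\mathcal G_i}P\big(\|e^\eta Y_j-\mu_j\|^2>B\big)\leq n^{-1/2+o(1)}.$$

The rules $S_\lambda^+$ form a family of the same type as the rules $S_\lambda$, with the same $J$. Apply Lemma C.1 to $S^+$ with $\zeta_j=1$, and to $S$ with $\zeta_j=W_j\mathrm I(\|\varepsilon_j\|^2\leq B)/2$. In both applications, take parameters $\delta\eta$ and $\delta\eta\gamma_n$. The exceptional probability is at most $CJ/(\delta^2\eta^2\gamma_n)\to0$. By the first identity in (16),

$$\Big|N^+-\sum_{\mathcal G_i}W_j\chi_j\Big|\leq\delta\eta(N^++2N+3\gamma_n)+o(1).$$

As $W_j\leq2$, this implies $N^+\leq C\ell$. Dividing by $\eta$, and using (17) and $1/\eta=o(\gamma_n)$, we find

$$|\Delta_i|\leq C\delta\ell+C\eta B^2\sum_{\mathcal G_i}(1+\|\mu_j\|^2)\chi_j\leq C\delta\ell+o(\ell).$$

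This proves (8). □

**Proof of Corollary 5.2.** Consider (F3) with $\lambda_0=0$, and take $\gamma_n=s$. Fix $\tau>0$. For $\lambda\leq\tau$, the right side of (3) equals

$$\sum_j\Big[z_j\mathrm I(\|Y_j\|\leq\lambda)-\int_{\|u\|\leq\lambda}g(u)\,du\Big]-(\|\varepsilon\|^2-n).$$

The $j$th summand is bounded by $\tau\|\varepsilon_j\|+3w$. Symmetrisation and Doob's inequality, as in Step 4 of Lemma C.1, show that the centred sum is $O_P(\sqrt n)$, uniformly in $\lambda\leq\tau$.

The mean of the $j$th summand is bounded by a constant depending on $\tau$. It is also bounded by $\|g(\cdot+\mu_j)-g\|_1+\sqrt w\|\mu_j\|$, which tends to zero with $\mu_j$. For each $b>0$, only $o(n)$ groups have $\|\mu_j\|\geq b$. The whole expression is therefore $o_P(n)$, uniformly in $\lambda\leq\tau$.

On the other hand, for $\lambda\leq\tau$,

$$nL_\lambda\geq\#\{j:\|\mu_j\|\leq1,\ \|\varepsilon_j\|>\tau+1\},$$

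which is of order $n$ because $f>0$. Hence (8) holds on $[0,\tau]$ for each fixed $\tau$, and thus on $[0,\tau_n]$ for some $\tau_n\to\infty$. Proposition 5.1(i) covers $\lambda\geq\tau_n$. By (14), $\gamma_n\leq CnL_\lambda$, so

$$\sup_{\lambda\geq0}|\widehat\Lambda_\lambda-L_\lambda-\Xi|/L_\lambda\to0\quad\text{in probability}.$$

Evaluating this at the data dependent thresholds of the procedure proves the claim. □
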